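# Matching Dual Randomized Smoothing without Splitting via an Ehrhard Inequality for Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Randomized Smoothing (DRS) smooths two sub-images separately at noise level $\sigma$. For given confidences, it certifies the radius that ordinary Randomized Smoothing (RS) would certify at noise level $\sqrt2\sigma$. This paper asks whether splitting can produce certificates that no base classifier produces under RS at that level. When each class is a single prototype, it cannot: for any prototypes and any two sub-image classifiers, one nearest-prototype rule with offsets matches the DRS radius at all prototypes simultaneously. The same holds for any number of blocks and for unequal noise levels. The reason is a new inequality of Ehrhard type. If $\mathcal Z(C)$ denotes the set of probits of success probabilities achievable for Gaussian signals with Gram matrix $C$, then $\{(s,C,z):z\in\mathcal Z(sC)\}$ is convex. The hypothesis on the classes is needed. The comparison can fail when one class has two points, and on suitable two-class data a split into $k$ blocks gains the full factor $\sqrt k$ at a fixed confidence level.

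## 1 Introduction

Randomized smoothing turns an arbitrary classifier into one with a certified $\ell_2$ radius by voting under Gaussian noise (Lecuyer et al., 2019; Cohen et al., 2019). At noise level $\tau$, confidence $p$ gives the radius $\tau\Phi^{-1}(p)$. A large radius therefore requires a classifier that stays confident under strong noise.

Xia et al. (2024) propose to split the image into two sub-images and to smooth each at noise level $\sigma$. From the two confidences $p^l,p^r$, their Dual Randomized Smoothing certifies

$$R=\frac{\sigma}{\sqrt2}\big(\Phi^{-1}(p^l)+\Phi^{-1}(p^r)\big)=\sqrt2\sigma\cdot\frac{\Phi^{-1}(p^l)+\Phi^{-1}(p^r)}2. \tag{1}$$

Their experiments accordingly pair DRS at $\sigma=0.18$ with RS at $0.25$, and DRS comes out ahead.

Such a comparison does not show whether DRS is more expressive than RS or only easier to train. To match (1), a single classifier would have to attain the average of the two probits under twice the noise variance. There is no evident way to build it from the two given classifiers, since it cannot simulate either of their inputs. This paper shows that it nevertheless exists whenever the task is to identify a prototype. The contributions are as follows:

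- We prove that on prototype classes RS matches every certificate (1), with no loss and in every dimension (Theorem 1). The result covers $k$ blocks and unequal variances, and its noise level is optimal.
- We derive this from a convexity theorem for the whole achievable region of Gaussian multiple hypothesis testing (Theorem 2). It also yields a comparison for Gaussian classes with a common covariance (Corollary 1).
- We show that variation within a class can make splitting strictly stronger, by as much as $\sqrt k$ (Proposition 1 and Theorem 3).

These results concern which base classifiers exist. We make no claim about training.

## 2 Related Work

**Randomized smoothing.** Kumar et al. (2020), Yang et al. (2020) and Wu et al. (2021) bound smoothing certificates in terms of the dimension. Pfrommer et al. (2023) smooth after a projection, and Xia et al. (2024) smooth after a partition. The latter compare DRS with RS through upper bounds on the two radii, and discuss $k$ blocks and unequal variances in their appendix. Comparing upper bounds does not determine what the two methods can attain on the same data, which is the question here.

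**Concavity in Gaussian channels.** Mutual information is jointly concave in the signal-to-noise ratios of parallel Gaussian channels (Lamarca, 2009; Payaró & Palomar, 2009). Hence one look at each sub-image carries at least as much information about the image as two looks at a randomly chosen sub-image; see Kireeva & Mourrat (2023, Proposition 2.1). This is the closest analogue of Theorem 1, but it controls one average and not the success probability of each class. Loyka et al. (2010) prove convexity of error rates in a scalar signal-to-noise ratio, in dimension at most two or at high signal-to-noise ratio. Lu (2026, Appendix E) proves concavity in the covariance for a Gaussian maximum functional with prescribed masses, a quantity of the kind that arises from our problem at vanishing signal. Theorem 2 holds at every signal strength, between arbitrary signal sets, and for all classes at once.

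**Ehrhard's inequality.** The probit of Gaussian measure is concave under Minkowski averaging (Ehrhard, 1983; Borell, 2003). This handles rescalings of one fixed signal set, whose optimal decision cells keep the same facet normals. For different signal sets, the averaged cells need not be disjoint. We borrow the use of heat flow from Borell and the stochastic viewpoint from van Handel (2018). Our propagation step is a stochastic form of the tensor maximum principle of Hamilton (1982).

## 3 Preliminary

### 3.1 Randomized Smoothing

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density, and let $Z$ denote a standard Gaussian vector. There are $M\ge2$ labels, and base classifiers may be random. For an input $x\in\mathbb R^d$ with label $a$, a base classifier $f$ and a noise level $\tau$, put

$$p_{f,\tau}(x)=\mathbb P\big(f(x+\tau Z)=a\big),\qquad R_{f,\tau}(x)=\tau\,\Phi^{-1}\big(p_{f,\tau}(x)\big).$$

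If $R_{f,\tau}(x)>0$, the smoothed classifier returns $a$ on the open ball of that radius (Cohen et al., 2019). With the label held fixed, $R_{f,\tau}$ is $1$-Lipschitz (Salman et al., 2019).

### 3.2 Dual Randomized Smoothing

Split the coordinates into blocks, $x=(x^1,\dots,x^k)$. Block $j$ has a base classifier $f^j$, a noise level $\sigma_j>0$ and a weight $\lambda_j>0$, with $\sum_j\lambda_j=1$. Its confidence is $p^j(x)=\mathbb P(f^j(x^j+\sigma_jZ)=a)$, which we assume lies in $(0,1)$. Define the *matched noise level* and the *split radius* by

$$\tau=\Big(\sum_j\lambda_j^2/\sigma_j^2\Big)^{-1/2},\qquad R(x)=\tau\sum_j\lambda_j\Phi^{-1}\big(p^j(x)\big). \tag{2}$$

By Cauchy–Schwarz, $R$ is $1$-Lipschitz, so it stays positive at distances less than $R(x)$ from $x$.

DRS is the case $k=2$, $\lambda_1=\lambda_2=\frac12$. There $R>0$ means $p^1+p^2>1$, which forces the summed vote to return $a$. For equal noise levels, $\tau=\sqrt2\sigma$ and (2) becomes (1). This is Equation 13 of Xia et al. (2024), the radius used in their algorithm and experiments.

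## 4 Certified Robustness without Splitting

**Theorem 1.** *Let $x_1,\dots,x_M\in\mathbb R^d$ be distinct, with $x_a$ labelled $a$. Take any blocks, weights, noise levels and base classifiers as in Section 3.2. There are offsets $\theta_a\in\mathbb R$ such that $f(y)=\arg\min_a(\|y-x_a\|^2+\theta_a)$ satisfies*

$$\Phi^{-1}\big(p_{f,\tau}(x_a)\big)\ \ge\ \sum_j\lambda_j\Phi^{-1}\big(p^j(x_a)\big)\qquad\text{for every }a. \tag{3}$$

*Equivalently, $R_{f,\tau}(x_a)\ge R(x_a)$ for every $a$. The noise level $\tau$ in (3) cannot be increased.*

The blocks need not resemble each other, and the classifiers $f^j$ may favour different classes. Since both radii are $1$-Lipschitz, the same $f$ satisfies $R_{f,\tau}(x)\ge R(x)-2\|x-x_a\|$ at any other input $x$ with label $a$.

We deduce Theorem 1 from a statement about hypothesis testing. Let $v_1,\dots,v_M$ have Gram matrix $C$. A *decoder* is a measurable map $q$ into $[0,1]^M$ with $\sum_aq_a\le1$. Its success probabilities are

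$$P_a=\mathbb E\,q_a(v_a+Z)=\mathbb E[q_a(Z)L_a],\qquad L_a=e^{G_a-C_{aa}/2},\quad G_a=\langle v_a,Z\rangle.$$

Conditioning on $G\sim\mathcal N(0,C)$ shows that the set $\mathcal P(C)$ of all such vectors $P$ depends only on $C$. It is convex and closed under decreasing coordinates within $[0,1]^M$. It is compact, because the set of decoders is weak-* compact. Applying $\Phi$ entrywise, put

$$\mathcal Z(C)=\{\zeta\in\mathbb R^M:\Phi(\zeta)\in\mathcal P(C)\}.$$

**Theorem 2.** *The set $\{(s,C,\zeta):s>0,\ C\succeq0,\ \zeta\in\mathcal Z(sC)\}$ is convex. In particular, for $0\le t\le1$,*

$$(1-t)\,\mathcal Z(C_0)+t\,\mathcal Z(C_1)\ \subseteq\ \mathcal Z\big((1-t)C_0+tC_1\big).$$

**Proof of Theorem 1.** Let $\Gamma_j$ be the Gram matrix of $x_1^j,\dots,x_M^j$, so that $\Gamma=\sum_j\Gamma_j$ is that of the prototypes. The vector $\zeta^j=(\Phi^{-1}(p^j(x_a)))_a$ lies in $\mathcal Z(s_jC_j)$, where $s_j=\lambda_j/\sigma_j^2$ and $C_j=\Gamma_j/\lambda_j$. We have $\sum_j\lambda_js_j=\tau^{-2}$ and $\sum_j\lambda_jC_j=\Gamma$. Theorem 2 therefore gives

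$$P:=\Phi\Big(\sum_j\lambda_j\zeta^j\Big)\in\mathcal P(\Gamma/\tau^2).$$

It remains to identify the classifier. Let $t\ge1$ be maximal with $tP\in\mathcal P(\Gamma/\tau^2)$. Separating this set from the open orthant above $tP$ gives a nonzero $w\ge0$ such that $tP$ maximizes $\langle w,\cdot\rangle$ over the set. The maximum is $\mathbb E\max_aw_aL_a$, so a decoder attaining $tP$ almost surely selects a maximizer of $w_aL_a$. Every $P_a$ is positive, so every $w_a$ is positive. Ties have probability zero because the prototypes are distinct. This decoder is $f$ with $\theta_a=-2\tau^2\log w_a$. The optimality of $\tau$ is shown in Appendix A.5. ∎

### 4.1 Proof of the Convexity Theorem

We approximate the boundary of $\mathcal Z(C)$ by a smooth surface, check a second-order inequality at $C=0$, and carry it to all $C$ by heat flow.

**A modified probit.** Fix $T>0$ and put $c=\Phi(T)$. Choose a smooth concave function $\psi$ that equals $-t$ on $[-T,\infty)$ and is constant on $(-\infty,-T-1]$. Then $-1\le\psi'\le0$. Define $\Psi$ by

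$$\Psi'(t)=\phi(0)\exp\int_0^t\psi,\qquad\Psi(-\infty)=0.$$

Thus $\Psi''=\psi\Psi'$, and $\Psi$ is an exponential function on $(-\infty,-T-1]$. Also $\Psi'\ge\phi$, with equality on $[-T,\infty)$. Since $\psi\ge T$ on $(-\infty,-T]$,

$$0\le\Psi-\Phi\le\Psi(-T)\le\phi(T)/T. \tag{4}$$

**Soft decoders.** Fix $\alpha\ge2$ and put $c_\alpha=cM^{-1/\alpha}$. For $h\in\mathbb R^M$ and $G\sim\mathcal N(0,C)$, let

$$U_0(h)=c_\alpha\Big(\sum_ae^{\alpha h_a}\Big)^{1/\alpha},\qquad\rho_a(h)=\frac{e^{\alpha h_a}}{\sum_{a'}e^{\alpha h_{a'}}},\qquad U(C,h)=\mathbb E\,U_0(h+G).$$

With $\nabla$ acting on $h$, define the following functions of $(C,h)$:

$$u=\nabla U,\qquad w_a=e^{h_a+C_{aa}/2},\qquad p_a=u_a/w_a,$$

$$z_a=\Psi^{-1}(p_a),\qquad\pi_a=w_a\Psi'(z_a),\qquad A=\nabla^2U-\operatorname{diag}(u).$$

We have $p_a=\mathbb E[L_a\,c_\alpha\rho_a(h+G)^{1-1/\alpha}]$, and $\sum_ac_\alpha\rho_a^{1-1/\alpha}\le c$ by Hölder's inequality. Hence $p\in\mathcal P(C)$, $0<p_a\le c$ and $z_a\le T$. The identity $U(C,h+t\mathbf1)=e^tU(C,h)$ gives $\sum_au_a=U$, $A\mathbf1=0$ and $z(C,h+t\mathbf1)=z(C,h)$.

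**Notation.** A *direction* is a pair $V=(\Delta,\eta)$ of a symmetric matrix and a vector. A vector $b$ is identified with the direction $(0,b)$. The subscripts $V,W,b,n$ denote derivatives in constant directions, while $a,a'$ denote labels. Products of vectors are entrywise, and $\sum$ without an index sums the entries.

The Gaussian heat equation reads $\partial_{(\Delta,0)}U=\frac12\langle\Delta,\nabla^2U\rangle$. It shows that all derivatives extend continuously to singular $C$. The chain rule then holds along smooth curves in the closed cone, as one sees by adding $\varepsilon I$ and letting $\varepsilon\to0$. Since $\pi z_V=wp_V=u_V-u\,(\eta+\frac12\operatorname{diag}\Delta)$, the heat equation gives

$$\sum\pi z_V=\tfrac12\langle A,\Delta\rangle. \tag{5}$$

For $\kappa\in\mathbb R$, put

$$\mathcal E(V,W)=\sum\pi z_{VW},\qquad\mathcal Q(V,\kappa)=\mathcal E(V,V)+\kappa\langle A,\Delta\rangle-\kappa^2\langle A,C\rangle-\frac{\kappa^2M}{\alpha}U.$$

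The next three lemmas are proved in Appendices A.1–A.3.

**Lemma 1.** *We have $K_T^{-1}u_a\le\pi_a\le K_Tu_a$, where $K_T$ depends only on $T$. For fixed $T,\alpha,M$, the following hold uniformly over $h\in\mathbb R^M$ and bounded sets of $C\succeq0$.*

*(i) Each derivative of $z_a$ and $\log\pi_a$ of positive order is bounded.*

*(ii) The linear map $n\mapsto z_n$ is invertible on $\mathbb R^M/\mathbb R\mathbf1$, with bounded inverse.*

**Lemma 2.** *If $\alpha\ge\alpha_0(T,M)$, then $\mathcal Q\le0$ at $C=0$, for all $h,V,\kappa$.*

**Lemma 3.** *For the same $\alpha$, $\mathcal Q\le0$ at every $C\succeq0$, for all $h,V,\kappa$.*

**Proof of Theorem 2.** Hadamard's theorem states that a smooth self-map of a Euclidean space whose derivative has a uniformly bounded inverse is a diffeomorphism. By Lemma 1, it applies to $h\mapsto z(C,h)$ on $\mathbb R^M/\mathbb R\mathbf1$.

Take two points $(s_i,C_i,\zeta^i)$, $i=0,1$, of the set, and put $y^i=\Psi^{-1}(c_\alpha\Phi(\zeta^i))$. Let $s_t,C_t,\zeta^t,y^t$ be the linear interpolations, and put $D_t=s_tC_t$. By Hadamard's theorem and the implicit function theorem, there are smooth $h_t\in\mathbf1^\perp$ and $\Theta_t\in\mathbb R$ with

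$$z(D_t,h_t)=y^t+\Theta_t\mathbf1,\qquad0\le t\le1. \tag{6}$$

At $t\in\{0,1\}$ we have $\Phi(\zeta^t)\in\mathcal P(D_t)$, and therefore

$$\sum_aw_a\Psi(y_a^t+\Theta_t)=U\ge c_\alpha\,\mathbb E\max_aw_aL_a\ge c_\alpha\sum_aw_a\Phi(\zeta_a^t)=\sum_aw_a\Psi(y_a^t).$$

Thus $\Theta_0,\Theta_1\ge0$.

Put $V=(\dot D_t,\dot h_t)$ and $\kappa=\dot s_t/s_t$, so that $\ddot D_t=2\kappa\dot D_t-2\kappa^2D_t$. Differentiate (6) twice, multiply by $\pi$ and sum. By (5) and Lemma 3,

$$\ddot\Theta_t\sum\pi=\mathcal E(V,V)+\kappa\langle A,\dot D_t\rangle-\kappa^2\langle A,D_t\rangle\le\frac{\kappa^2M}{\alpha}U.$$

Since $U\le K_T\sum\pi$, we get $\ddot\Theta_t\le K'/\alpha$ with $K'$ independent of $\alpha$ and $t$. Hence $\Theta_t\ge-K'/\alpha$ on $[0,1]$, and

$$\Psi\big(y^t-(K'/\alpha)\mathbf1\big)\in\mathcal P(D_t).$$

Let $\alpha\to\infty$ and then $T\to\infty$. By (4), the left side tends to $\Phi(\zeta^t)$. The set $\mathcal P(D_t)$ is closed, so $\zeta^t\in\mathcal Z(s_tC_t)$. ∎

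### 4.2 Analysis of Gaussian Classes

Theorem 2 also applies when all classes vary in the same Gaussian way. The covariance is arbitrary, so the sub-images may be as strongly correlated as neighbouring pixels are.

**Corollary 1.** *Let class $a$ have distribution $\mathcal N(x_a,\Omega)$, and let $\bar p_a^j$ be the mean confidence of $f^j$ on this class at noise level $\sigma$. Some base classifier has mean confidences $\bar p_a$ at noise level $\sqrt k\sigma$ with $\Phi^{-1}(\bar p_a)\ge\frac1k\sum_j\Phi^{-1}(\bar p_a^j)$ for every $a$.*

**Proof.** After whitening, block $j$ is a Gaussian testing problem. Its Gram matrix $C_j$ is that of the means under the quadratic form

$$Q_j(v)=(v^j)^\top(\Omega_{jj}+\sigma^2I)^{-1}v^j=\min_g\big\{\|g\|^2+\sigma^{-2}\|(v-\Omega^{1/2}g)^j\|^2\big\}.$$

The Gram matrix $C$ of the whole input comes in the same way from

$$Q(v)=\min_g\big\{\|g\|^2+(k\sigma^2)^{-1}\|v-\Omega^{1/2}g\|^2\big\}\ge\frac1k\sum_jQ_j(v).$$

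Thus $C\succeq\frac1k\sum_jC_j$. The set $\mathcal Z(C)$ increases with $C$, since a decoder can ignore appended coordinates. Now apply Theorem 2. ∎

## 5 Analysis of the Gain from Splitting

Theorem 1 does not extend to arbitrary labellings. One repeated label is enough to break it.

**Proposition 1.** *Give $(0,0)$ label 1 and $(\pm\delta,0)$ label 2. DRS with $\sigma=1$ can certify radius $\delta/3$ at all three points. Under RS at noise level $\sqrt2$, every base classifier has radius at most $O(\delta^2)$ at one of them, as $\delta\to0$.*

**Proof.** Let $f^1(y)=1$ exactly when $|y|\le t$, and let $f^2(y)=2$ exactly when $y\le t-\delta/2$. At the origin, the two probits are $t-o(1)$ and $\delta/2-t$ as $t\to\infty$. At the other points, they are at least $\delta-t$ and $t-\delta/2$. For large $t$, (1) exceeds $\delta/3$ at all three points.

The total variation distance between $\mathcal N(0,2)$ and $\frac12\mathcal N(\delta,2)+\frac12\mathcal N(-\delta,2)$ is $O(\delta^2)$. Under RS, one of the three confidences is therefore at most $\frac12+O(\delta^2)$. ∎

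In this example RS could recover by lowering its noise. In practice that remedy is limited, because a fixed Monte Carlo budget certifies confidences only up to some $p_0<1$. Where all $k$ blocks reach $p_0$ at noise level $\sigma$, equal weights give the split radius $\sqrt k\sigma\Phi^{-1}(p_0)$. At the same inputs RS reaches $\sigma\Phi^{-1}(p_0)$ by using $f^1$ alone. The next theorem shows that this factor $\sqrt k$ cannot be reduced.

**Theorem 3.** *Fix $k\ge2$, $\sigma>0$, $p_0\in(\frac12,1)$ and $\varepsilon\in(0,1)$. There is a finitely supported distribution with two equally likely, disjoint classes, and a split into $k$ equal blocks, with the following properties.*

*(i) Suitable classifiers $f^j$ at noise level $\sigma$ satisfy $\min_jp^j(x)\ge p_0$ on at least a $1-\varepsilon$ fraction of the data.*

*(ii) For every $\tau'\ge(1+\varepsilon)\sigma$ and every base classifier $f$, we have $R_{f,\tau'}(x)\ge\varepsilon\sigma$ on at most a $\frac12+\varepsilon$ fraction of the data.*

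With confidences capped at $p_0$, RS therefore has certified accuracy at most $\frac12+\varepsilon$ beyond the radius $\sigma\max\{\varepsilon,(1+\varepsilon)\Phi^{-1}(p_0)\}$, whatever its noise level. The proof, in Appendix A.4, uses the moment-matching construction familiar from minimax lower bounds (Lepski et al., 1999).

## 6 Conclusion

For prototype classes, every DRS certificate (1) is also an RS certificate at noise level $\sqrt2\sigma$. This follows from the joint convexity of the Gaussian testing region in the Gram matrix, its scale and the probits. An advantage of splitting in expressive power thus requires variation within a class. Gaussian variation common to all classes gives no advantage in mean confidence, whereas classes that differ only in high moments give the full factor $\sqrt k$. Which of these regimes describes natural images remains an empirical question.

## A Appendix

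### A.1 Proof of Lemma 1

The function $\chi=\Psi^{-1}\circ\exp$ is smooth on $(-\infty,\log c]$, has positive derivative, and is affine near $-\infty$. Its derivatives are therefore bounded, and $\chi'$ is bounded away from zero. Since $z_a=\chi(\log p_a)$ and $\pi_a=u_a/\chi'(\log p_a)$, the comparison between $\pi_a$ and $u_a$ follows.

(i) All derivatives of $\log U_0$ and $\log\rho_a$ of positive order are bounded. Each derivative of $\partial_aU_0=U_0\rho_a$ is thus bounded in absolute value by a constant times $U_0\rho_a$. Gaussian averaging preserves these bounds, and the heat equation converts $C$-derivatives into $h$-derivatives. So $\log u_a$ and $\log p_a$ have bounded derivatives, which gives (i).

(ii) Direct differentiation gives

$$\nabla^2U_0=U_0\big(\alpha\operatorname{diag}\rho-(\alpha-1)\rho\rho^\top\big). \tag{7}$$

Consequently

$$\pi_a(z_n)_a=(An)_a=\sum_{a'}e_{aa'}(n_a-n_{a'}),\qquad e_{aa'}=(\alpha-1)\,\mathbb E\big[(U_0\rho_a\rho_{a'})(h+G)\big].$$

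For bounded $C$, averaging changes a function with Lipschitz logarithm by at most a constant factor. Hence $e_{aa'}/\pi_a\ge K^{-1}\rho_{a'}(h)$ for some constant $K$. If $a_+$ and $a_-$ index the largest and smallest entries of $n$, then

$$(z_n)_{a_+}-(z_n)_{a_-}\ge K^{-1}\sum_{a'}\rho_{a'}\big[(n_{a_+}-n_{a'})+(n_{a'}-n_{a_-})\big]=K^{-1}(n_{a_+}-n_{a_-}).$$

The maximum entry minus the minimum entry is a norm on $\mathbb R^M/\mathbb R\mathbf1$, so (ii) follows. ∎

### A.2 Proof of Lemma 2

Fix $h$ and work at $C=0$, where $p_a=c_\alpha\rho_a^{1-1/\alpha}$ and $\sum p\le c$. Put $\gamma_a=(\Psi\psi/\Psi')(z_a)$.

**Step 1: a formula for $\mathcal E$.** The derivative of $z$ vanishes identically in the directions $(0,\mathbf1)$ and $(v\mathbf1^\top+\mathbf1v^\top,-v)$. Adding these to $V$ changes neither $\mathcal E(V,V)$ nor $\langle A,\Delta\rangle$. Taking $v=-\Delta\rho+\frac12(\rho^\top\Delta\rho)\mathbf1$, we may therefore assume that at the given point

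$$\Delta\rho=0,\qquad\sum\rho\nu=0,\qquad\text{where }\ \delta=\operatorname{diag}\Delta,\quad\nu=\eta+\tfrac\alpha2\delta.$$

On $U$ and its derivatives, $\partial_V$ acts as $\mathcal L+\partial_\nu$, where $\mathcal L=\frac12\langle\Delta,\nabla^2\rangle-\frac\alpha2\partial_\delta$. By (7),

$$\mathcal LU_0=-\tfrac{\alpha-1}2\,U_0\,\rho^\top\Delta\rho$$

as a function of $h$. This function and its gradient vanish at the given point. Its Hessian there is $-(\alpha-1)U_0J\Delta J$, with $J=\alpha(\operatorname{diag}\rho-\rho\rho^\top)$. It follows that

$$\frac{U_{VV}}U=\alpha\sum\rho\nu^2-\frac{\alpha^2(\alpha-1)}2\sum_{a,a'}\rho_a\rho_{a'}\Delta_{aa'}^2,\qquad u_V=\alpha u\nu,\qquad\frac{p_V}p=(\alpha-1)\Big(\nu+\frac\delta2\Big).$$

Differentiating $p=\Psi(z)$ twice gives $\pi z_{VV}=u\,[(\log p)_{VV}+(1-\gamma)(p_V/p)^2]$. Since $\log w$ is linear, $\sum u(\log p)_{VV}=U_{VV}-\sum u_V^2/u$. Therefore

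$$\frac{\mathcal E(V,V)}U=(\alpha-1)^2\sum\rho(1-\gamma)\Big(\nu+\frac\delta2\Big)^2-\alpha(\alpha-1)\sum\rho\nu^2-\frac{\alpha^2(\alpha-1)}2\sum_{a,a'}\rho_a\rho_{a'}\Delta_{aa'}^2. \tag{8}$$

**Step 2: bounds on $\gamma$.** For $t>0$, let $m(t)=t\Phi(-t)/\phi(t)=\int_0^\infty e^{-y-y^2/(2t^2)}dy$. This function is positive and increasing. If $z_a\ge0$, then $\gamma_a\le0$. If $z_a<0$, then $-1\le\psi'\le0$ gives

$$\gamma_a=\psi(z_a)\int_0^\infty\exp\Big(-\int_0^y\psi(z_a-t)\,dt\Big)dy\ \in\ \big[m(\psi(z_a)),\,1\big].$$

Moreover, $\gamma_a=1$ when $z_a\le-T-1$. Otherwise $z_a\in[-T-1,T]$ and $\rho_a\ge p_a^2\ge\Psi(-T-1)^2$. So for some $K$ depending only on $T$,

$$0\le1-\gamma_a\le K\rho_a. \tag{9}$$

We claim that for some $\beta\in(0,1)$ depending only on $T$ and $M$,

$$\sum\rho\gamma\nu^2\ge\beta\sum\rho\nu^2. \tag{10}$$

Let label 1 have the largest $\rho_a$, and put $S=\sum_{a\ne1}\rho_a\nu_a^2$. Since $\sum\rho\nu=0$, Cauchy–Schwarz gives $\rho_1\nu_1^2\le\frac{1-\rho_1}{\rho_1}S$. In particular $\sum\rho\nu^2\le MS$. For $a\ne1$ we have $\Phi(z_a)\le p_a\le c/2$, so

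$$\gamma_*:=\min_{a\ne1}\gamma_a\ \ge\ \gamma_0:=m\big(\psi(\Phi^{-1}(c/2))\big)>0.$$

If $z_1\le0$, then $\gamma_1\ge0$ and $\sum\rho\gamma\nu^2\ge\gamma_*S$.

If $z_1>0$, then $\sum_{a\ne1}p_a\le c-\Phi(z_1)\le c\,\Phi(-z_1)$. Thus $z_a\le-z_1$ for $a\ne1$. Since $z_1\le T$, this gives $\psi(z_a)\ge z_1$ and $\gamma_*\ge m(z_1)$. Using $\rho_a/\rho_1\le p_a/p_1$ and $\gamma_1=-p_1z_1/\phi(z_1)$, we get

$$|\gamma_1|\rho_1\nu_1^2\le\frac{z_1}{\phi(z_1)}\Big(\sum_{a\ne1}p_a\Big)S\le c\,m(z_1)S\le c\,\gamma_*S.$$

In both cases (10) holds with $\beta=(1-c)\gamma_0/M$.

**Step 3: conclusion.** Put $X=(\sum\rho^2\delta^2)^{1/2}$. The inequality $(\nu+\delta/2)^2\le\nu^2/(1-\beta)+\delta^2/(4\beta)$, together with (9) and (10), gives

$$\sum\rho(1-\gamma)(\nu+\delta/2)^2\le\sum\rho\nu^2+\frac K{4\beta}X^2.$$

The double sum in (8) is at least $X^2$. For $\alpha\ge\max\{2,K/\beta\}$, we obtain $\mathcal E(V,V)/U\le-\frac14\alpha^2(\alpha-1)X^2$. Finally, by (7),

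$$\frac{\kappa\langle A,\Delta\rangle}U=\kappa(\alpha-1)\sum\rho\delta\le|\kappa|(\alpha-1)\sqrt M\,X\le\frac{\alpha^2(\alpha-1)}4X^2+\frac{\kappa^2M}\alpha.$$

Adding these two bounds gives $\mathcal Q\le0$. ∎

### A.3 Proof of Lemma 3

We let $C$ decrease to zero while $h$ diffuses, and we move $V$ so that $\mathcal Q$ is a submartingale. Throughout, $\psi,\psi',\psi''$ are evaluated entrywise at $z$. They are bounded because $z_a\le T$.

**Step 1: derivatives in $h$.** For any vector $b$,

$$\pi z_b=Ab,\qquad\pi_b=\pi(b+\psi z_b). \tag{11}$$

Write (5) for a direction $W$ with matrix part $\Delta^W$, and differentiate along $V$:

$$\mathcal E(V,W)=\tfrac12\langle A_V,\Delta^W\rangle-\sum\pi_Vz_W. \tag{12}$$

In particular, $\mathcal E(V,n)=-\sum\pi_Vz_n$ for a vector $n$. Put $Y=z_{bn}+(b+\psi z_b)z_n$. Then $\pi Y=(\pi z_n)_b$, so $\sum\pi Y=0$ by (5). From (11) we obtain

$$\mathcal E(n,n)=-n^\top An-\sum\pi\psi z_n^2, \tag{13}$$

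$$\partial_b\mathcal E(V,n)=-\sum\pi_VY-\sum\pi z_n\,(\psi'z_Vz_b+\psi z_{Vb}). \tag{14}$$

**Step 2: the heat operator.** Let $\Box_b=\partial_{(bb^\top,0)}-\frac12\partial_b^2$. It annihilates $U,u,w,A$ and satisfies $\Box_b(FH)=F\Box_bH+H\Box_bF-F_bH_b$. Applying it to $u=w\Psi(z)$ and then to $\pi=w\Psi'(z)$ gives

$$\Box_bz=bz_b+\tfrac12\psi z_b^2,\qquad\Box_b\pi=-\tfrac12\pi\psi'z_b^2.$$

Differentiate the first identity twice along $V$:

$$\Box_bz_{VV}=(b+\psi z_b)z_{VVb}+\psi z_{Vb}^2+2\psi'z_Vz_bz_{Vb}+\tfrac12(\psi'z_{VV}+\psi''z_V^2)z_b^2.$$

In $\Box_b(\pi z_{VV})$, the terms containing $z_{VVb}$ and $z_{VV}$ cancel. Thus

$$\Box_b\mathcal E(V,V)=\sum\pi\big[\psi z_{Vb}^2+2\psi'z_Vz_bz_{Vb}\big]-N,\qquad N:=-\tfrac12\sum\pi\psi''z_V^2z_b^2. \tag{15}$$

The concavity of $\psi$ gives $N\ge0$.

**Step 3: the motion of $V$.** Fix a point $(C,h)$ and $b,V,\kappa$. By Lemma 1(ii), there is a unique $n\perp\mathbf1$ such that

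$$z_n+z_{Vb}=\ell\mathbf1$$

for some scalar $\ell$. By (5), $\ell=\mathcal E(V,b)/\sum\pi$. Put $\tilde n=n+\kappa b$.

By Lemma 1(ii) again, there is a unique $\omega\perp\mathbf1$ such that the direction $W=(\tilde nb^\top+b\tilde n^\top,\omega)$ satisfies

$$z_W=\tilde nz_b+2Y$$

modulo $\mathbf1$. Both sides have $\pi$-weighted sum $\tilde n^\top Ab$, by (5) and (11). The equality is therefore exact. Finally, put

$$\mu=\frac{\sum\pi\,[\psi\ell+2\psi'z_Vz_b+\tilde n]}{\sum\pi}.$$

The quantities $n,W,\mu$ are linear in $(V,\kappa)$. By Lemma 1, their coefficients are continuous and bounded over all $h$ and bounded $C$.

Adding (13)–(15) with the indicated coefficients and using $z_n+z_{Vb}=\ell\mathbf1$ gives

$$\Box_b\mathcal E(V,V)-2\partial_b\mathcal E(V,n)-\mathcal E(n,n)=\ell\sum\pi[\psi\ell+2\psi'z_Vz_b]+n^\top An+2\sum\pi_VY-N.$$

By (11), $A_Vb=\pi_Vz_b+\pi z_{Vb}=\pi_Vz_b+\ell\pi-An$. So (12) gives

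$$\mathcal E(V,W)=\ell\sum\pi\tilde n-n^\top An-\kappa\,b^\top An-2\sum\pi_VY.$$

The sum of the two right sides is $\mu\,\mathcal E(V,b)-\kappa\,b^\top An-N$. Hence

$$-\Box_b\mathcal E(V,V)+2\partial_b\mathcal E(V,n)+\mathcal E(n,n)+\mathcal E(V,\mu b-W)=\kappa\,b^\top An+N. \tag{16}$$

**Step 4: the submartingale.** Fix $(C,h,V,\kappa)$ and write $C=\sum_ib^i(b^i)^\top$. With independent standard Brownian motions $B^i$, define for $0\le t\le1$

$$C_t=(1-t)C,\qquad h_t=h+\sum_ib^iB_t^i,$$

$$dV_t=\sum_in^i\,dB_t^i+\frac12\sum_i(\mu^ib^i-W^i)\,dt,\qquad V_0=V.$$

Here $n^i,W^i,\mu^i,N^i$ are the quantities above for $b^i,V_t,\kappa$ at $(C_t,h_t)$. The equation is affine in $V_t$ with bounded adapted coefficients. It therefore has a solution, and $\sup_t\|V_t\|$ has all moments.

By Itô's formula, the drift of $\mathcal E(V_t,V_t)$ at $(C_t,h_t)$ is the sum over $i$ of the left side of (16). It equals

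$$\sum_i\big[\kappa\,(b^i)^\top An^i+N^i\big].$$

The processes $A(C_t,h_t)$ and $U(C_t,h_t)$ have no drift, and the matrix part $\Delta_t$ of $V_t$ has finite variation. The other three terms of $\mathcal Q$ therefore have total drift

$$\sum_i\big[-\kappa\,(n^i+\kappa b^i)^\top Ab^i+\kappa^2(b^i)^\top Ab^i\big]=-\sum_i\kappa\,(b^i)^\top An^i.$$

So the drift of $\mathcal Q$ is $\sum_iN^i\ge0$. By Lemma 1, all integrands are bounded by a constant times $e^{\|h_t\|}(1+\|V_t\|^2)$, so the stochastic integrals are martingales. Lemma 2 now gives

$$\mathcal Q_{(C,h)}(V,\kappa)\le\mathbb E\,\mathcal Q_{(0,h_1)}(V_1,\kappa)\le0.\qquad∎$$

### A.4 Proof of Theorem 3

Choose $L$ with $ke^{-L}\le\varepsilon(1-p_0)$, and then an integer $r\ge2$ with $2\sqrt{kL}\,(1+\varepsilon)^{1-r}\le\varepsilon/4$. Let $\xi_1$ and $\xi_2$ be $\operatorname{Binomial}(r,\frac12)$ variables conditioned to be even and odd, respectively. Let $g_a^s$ be the density of $s\xi_a+Z$. Then

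$$g_1^s(y)-g_2^s(y)=2^{1-r}\sum_{i=0}^r(-1)^i\binom ri\phi(y-is)=2^{1-r}s^r\big(\phi^{(r)}(y)+o(1)\big)\qquad(s\to0).$$

For $rs\le1$, this difference is $O(s^r(1+|y|)^re^{|y|}\phi(y))$, and $g_a^s(y)\ge e^{-|y|-1/2}\phi(y)$. Dominated convergence gives a constant $c_r>0$ with

$$H(s):=1-\int\sqrt{g_1^sg_2^s}=\frac12\int\frac{(g_1^s-g_2^s)^2}{(\sqrt{g_1^s}+\sqrt{g_2^s})^2}=(c_r+o(1))\,s^{2r}. \tag{17}$$

Take $\delta>0$ small. Let each block have $d_0=\lceil L/H(\delta/\sigma)\rceil$ coordinates. In class $a$, let all $d=kd_0$ coordinates be independent copies of $\delta\xi_a$.

(i) Let $f^j$ be the likelihood-ratio test on block $j$. Its mean error is at most $(1-H(\delta/\sigma))^{d_0}\le e^{-L}$. By Markov's inequality and a union bound, $\mathbb P(\min_jp^j<p_0)\le ke^{-L}/(1-p_0)\le\varepsilon$.

(ii) For small $\delta$, (17) gives $d\,H(\delta/\tau')\le2kL(\sigma/\tau')^{2r}$ uniformly in $\tau'\ge\sigma$. When $\tau'\ge(1+\varepsilon)\sigma$, the total variation distance between the two noisy classes is thus at most

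$$\sqrt{2d\,H(\delta/\tau')}\le2\sqrt{kL}\,(\sigma/\tau')^r\le\frac{\varepsilon\sigma}{4\tau'}.$$

On one of the classes, $p=p_{f,\tau'}$ therefore has mean at most $\frac12+\varepsilon\sigma/(8\tau')$.

We next bound the variance of $p$ on this class. Let $X$ be drawn from it, and let $X^{(i)}$ be $X$ with coordinate $i$ resampled. Let $q(y)$ be the probability that $f(y)$ returns this class. Conditionally on these inputs,

$$p(X^{(i)})-p(X)=\mathbb E\big[q(X+\tau'Z)\,(e^{t_iZ_i-t_i^2/2}-1)\big],\qquad|t_i|\le r\delta/\tau'\le1.$$

The factors in parentheses are orthogonal, with squared norms at most $2(r\delta/\tau')^2$. Bessel's inequality gives $\sum_i(p(X^{(i)})-p(X))^2\le2(r\delta/\tau')^2$. The Efron–Stein inequality then gives $\operatorname{Var}p(X)\le(r\delta/\tau')^2$.

A radius of at least $\varepsilon\sigma$ requires $p\ge\Phi(\varepsilon\sigma/\tau')\ge\frac12+\varepsilon\sigma/(3\tau')$. This exceeds the mean by more than $\varepsilon\sigma/(5\tau')$. By Chebyshev's inequality, it happens on at most a fraction $(5r\delta/(\varepsilon\sigma))^2$ of the class. For small $\delta$ this is at most $\varepsilon$, uniformly in $f$ and $\tau'$. The other class has mass $\frac12$. ∎

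### A.5 Justification of the Tightness of the Matched Noise Level

Take $M=2$ and one-dimensional blocks with $x_1^j=-x_2^j=\lambda_j/\sigma_j$. Let each $f^j$ classify by sign. The right side of (3) equals $\tau^{-2}$ at both prototypes, and $\|x_1-x_2\|=2/\tau$. By the Neyman–Pearson lemma, every base classifier at noise level $\tau'$ satisfies

$$\Phi^{-1}\big(p_{f,\tau'}(x_1)\big)+\Phi^{-1}\big(p_{f,\tau'}(x_2)\big)\le\frac2{\tau\tau'}.$$

So (3) is an equality at $\tau'=\tau$ and cannot hold at any $\tau'>\tau$, for every choice of weights and noise levels. ∎
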